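# The Exact Minimax Error of High-Dimensional Regression with Heavy-Tailed, Covariate-Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression errors are often heavy-tailed, and their distribution often changes with the covariates. Fan, Li and Wang (2014) showed that an $L_1$-penalized Huber estimator, the RA-Lasso, attains the light-tail rate when the errors have two moments and are independent of a sub-Gaussian design. We allow arbitrary dependence, subject only to $\mathrm E(x\epsilon)=0$ and a marginal bound $\mathrm E|\epsilon|^k\le\sigma^k$ with $1<k\le2$. In this model we determine the minimax $L_2$ error over $L_q$-balls, $0\le q\le1$, including its constant. It is asymptotic to
$$
\frac{\kappa_0\sigma}{\kappa_l}\Big(\frac{2m}{n}\Big)^{1-1/k}\Big(2\log\frac nm\Big)^{1/k-1/2},\qquad m=s\log(p/s),
$$
where $s$ is the effective sparsity, $\kappa_0$ is the sub-Gaussian constant of the design and $\kappa_l$ bounds its smallest eigenvalue. The RA-Lasso with a data-driven threshold attains this value. For $k=2$ it is also the exact minimax error of heteroscedastic mean regression. For sparse vectors we further obtain the minimax order at every confidence level down to failure probability $e^{-cn}$. The main tool is a multiplier inequality with a sharp leading constant for multipliers that depend on the design.

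## 1 Introduction

Penalized least squares is unreliable when the errors have heavy tails. Median and quantile regression are more stable, but under asymmetric, heteroscedastic errors they estimate a different parameter. Fan, Li and Wang (2014) therefore combined the $L_1$ penalty with a Huber loss whose threshold $1/\alpha$ diverges. Their main result (their Theorem 3) bounds the $L_2$ error of this RA-Lasso by
$$
O(\alpha^{k-1})+O\big(\sqrt{R_q}\,\{(\log p)/n\}^{1/2-q/4}\big).\tag{1.1}
$$
It assumes that the error has $k\ge2$ moments and is independent of the covariates. It also assumes that the population Huber minimizer, rather than the target, lies in an $L_q$-ball of radius $R_q$. The journal version (Fan, Li and Wang, 2017) replaces independence by conditions on conditional moments.

Later work extended (1.1) in several ways. Sun, Zhou and Fan (2020) treated $1<k<2$ and obtained the rate $\sqrt s\{(\log p)/n\}^{1-1/k}$ for $s$-sparse vectors. Tajdini et al. (2026) proved that the rate without sparsity is $\{(p+\log(1/\delta))/n\}^{1-1/k}$ when the conditional $k$th moment is bounded. Li and Neykov (2026) found minimax rates over star-shaped classes when the conditional variance is bounded. The order $\sqrt{s\log(p/s)/n}$ is attained by median-of-means methods under joint moment conditions on errors and covariates (Lugosi and Mendelson, 2019; Lecué and Lerasle, 2020), and by a convex method under independent errors (Minsker, Ndaoud and Wang, 2024). These results do not identify the minimax constant. That constant is known for Gaussian noise, in the sequence model (Donoho and Johnstone, 1994) and with isotropic Gaussian design (Su and Candès, 2016; Guo et al., 2024). Zhou, Venkataramanan and Zou (2026) derived precise asymptotics for dense Huber regression under heteroscedasticity.

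What is the best possible accuracy if only the marginal moment $\mathrm E|\epsilon|^k$ is bounded? The question is delicate already for $k=2$, because the score $\epsilon x$ may then have infinite variance. We answer it up to a factor $1+o(1)$, under the design conditions of Fan, Li and Wang and with sparsity imposed only on the target. For $k<2$ the answer contains a logarithmic factor that does not appear in the results above. For every $k\in(1,2]$, a suitably tuned RA-Lasso is optimal among all estimators, including in its dependence on the design constants.

A by-product is a new multiplier inequality. The inequality of Mendelson (2016) allows dependent multipliers, but it measures them in a norm stronger than $L_2$ and has unspecified constants. For bounded multipliers, our leading term involves only the $L_2$ norm and has the Gaussian constant. The proof starts from the information bounds of Russo and Zou (2016) and Xu and Raginsky (2017), in the single-observation form of Bu, Zou and Veeravalli (2020). We add a replication step that removes the cost of dependence from the leading term.

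Section 2 gives non-asymptotic bounds for the RA-Lasso. Section 3 states the minimax theorems and compares them with earlier work. The proofs are collected in Section 4.

## 2 RA-Lasso with covariate-dependent errors

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where
$$
y=x^T\beta^*+\epsilon,\qquad \mathrm E(x\epsilon)=0,\qquad \sum_{j=1}^p|\beta_j^*|^q\le R_q.\tag{2.1}
$$
Here $q\in[0,1]$ and $0^0=0$. If $\mathrm E(\epsilon\mid x)=0$, then $x^T\beta^*$ is the mean regression function. Otherwise it is the linear projection of that function. The following conditions hold throughout.

- **(C1)** $\mathrm E|\epsilon|^k\le\sigma^k$ for some $k\in(1,2]$.
- **(C2)** The eigenvalues of $\mathrm E(xx^T)$ lie in $[\kappa_l,\kappa_u]$, with $\kappa_l>0$.
- **(C3)** $\mathrm E\exp(x^Tv)\le\exp(\kappa_0^2\|v\|_2^2/2)$ for all $v\in\mathbb R^p$.

These conditions force $\kappa_l\le\min(\kappa_u,\kappa_0^2)$. Errors with more than two moments are covered by taking $k=2$.

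Let $\ell_\tau(z)=z^2$ for $|z|\le\tau$ and $\ell_\tau(z)=2\tau|z|-\tau^2$ otherwise. Then $\psi_\tau=\ell_\tau'/2$ clips its argument to $[-\tau,\tau]$. The RA-Lasso is any solution
$$
\hat\beta_\tau\in\arg\min_\beta\Big\{\frac1{2n}\sum_{i=1}^n\ell_\tau(y_i-x_i^T\beta)+\lambda\tau\|\beta\|_1\Big\}.\tag{2.2}
$$
In the notation of Fan, Li and Wang, $\alpha=1/\tau$ and $\lambda_n=2\lambda\tau$.

We measure the threshold against a level $\omega\in(0,1/e]$. Put
$$
a=\sigma\omega^{-1/k},\qquad k'=\frac{k}{k-1},\qquad u_\tau=\Big\{\frac{\mathrm E\psi_\tau^2(\epsilon)}{\omega\tau^2}\Big\}^{1/2}.
$$
Since $\min(z^2,1)\le|z|^k$, we have $u_\tau\le1$ whenever $\tau\ge a$.

We begin with the approximation error. We express it through the expected score at $\beta^*$, so no assumption on the population Huber minimizer is needed.

**Theorem 1.** *If $u_\tau\le1$, then $\tau u_\tau^2\le a$ and*
$$
\|\mathrm E\{\psi_\tau(\epsilon)x\}\|_2\le\kappa_0\,\omega\sqrt{2\log(1/\omega)}\,\Big\{a-\tau u_\tau^2+\frac{k'a}{\log(1/\omega)}\Big\}.
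$$

The negative term matters for the constant. The part of the moment bound that produces variance cannot also produce bias.

The fluctuation of the score is controlled by the next lemma, in which $h$ may depend on $x$ in any way.

**Lemma 1.** *Let $(x_i,h_i)$ be independent copies of $(x,h)$, where $x$ satisfies (C3), $|h|\le1$ and $\mathrm Eh^2\le\omega$. Put $\xi=n^{-1}\sum_i\{h_ix_i-\mathrm E(hx)\}$. Let $\mathcal T$ be a finite subset of the Euclidean unit ball and let $\zeta\in(0,1/2]$. With probability at least $1-2\exp(-\zeta^4n\omega)$,*
$$
\max_{v\in\mathcal T}\xi^Tv\le(1+C\zeta)\kappa_0\sqrt{\frac{2\omega\log|\mathcal T|}{n}}+C\zeta\kappa_0\,\omega\sqrt{\log(1/\omega)},
$$
*where $C$ is an absolute constant.*

Fix an accuracy $\eta\in(0,1/10]$ and put $C_1=5^{16/\eta^2}$. In this section, $c$ and $c_1$ are sufficiently small positive constants that depend only on $\eta$, $k$ and $\kappa_0^2/\kappa_l$. For a real number $s\in[1,p]$, the effective sparsity, we use four tuning conditions.

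- **(T1)** $(1-2\eta)\lambda\ge\kappa_0\sqrt{2\omega\log(C_1p/s)/n}$.
- **(T2)** $\lambda\sqrt s\ge\kappa_0\,\omega\sqrt{2\log(1/\omega)}$.
- **(T3)** $R_q\le s(a\lambda/\kappa_l)^q$.
- **(T4)** $\lambda\sqrt{s/\omega}\le c_1\kappa_0\min(1,\tau/a)$.

For $q=0$, (T3) says that $\beta^*$ is $s$-sparse. When (T1) is tight and $\tau\asymp a$, (T4) says that $s\log(C_1p/s)/n$ is small.

**Lemma 2.** *Assume (T1) and (T2). Let $\xi$ be as in Lemma 1 and let $\mathcal L$ be a fixed subspace of dimension at most $4s$. With probability at least $1-6e^{-cn\omega}$, for all $l\in\mathcal L$ and $w\in\mathbb R^p$,*
$$
\xi^T(l+w)\le(1-\eta)\lambda\|w\|_1+\eta\lambda\sqrt s\,(\|l\|_2+\|w\|_2).
$$

We also need restricted strong convexity with nearly the full curvature $\kappa_l$. Define
$$
D(\Delta)=\frac1n\sum_{i=1}^n\{\psi_\tau(\epsilon_i)-\psi_\tau(\epsilon_i-x_i^T\Delta)\}\,x_i^T\Delta .
$$

**Lemma 3.** *Assume (T1), (T2), (T4) and $u_\tau\le1$. Let $\mathcal L$ be as in Lemma 2 and fix $0<r\le4c_1\kappa_0\sqrt\omega\,\tau/\kappa_l$. With probability at least $1-e^{-cn}$, we have $D(\Delta)\ge(1-\eta)\kappa_lr^2$ for every $\Delta=l+w$ such that*
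$$
\|\Delta\|_2=r,\quad l\in\mathcal L,\quad \max(\|l\|_2,\|w\|_2)\le2r,\quad \eta\lambda\tau\|w\|_1\le\kappa_lr^2.\tag{2.3}
$$

These results give the statistical error at a fixed threshold. Write
$$
\rho=\frac{a\lambda\sqrt s}{\kappa_l},\qquad \hat u_\tau=\Big\{\frac1{n\omega\tau^2}\sum_{i=1}^n\psi_\tau^2(y_i-x_i^T\hat\beta_\tau)\Big\}^{1/2}.
$$

**Theorem 2.** *Assume (T1)–(T4) and $u_\tau\le1$. With probability at least $1-9e^{-cn\omega}$,*
$$
\|\hat\beta_\tau-\beta^*\|_2\le(1+8\eta)\,\rho\,\Big\{1+\frac\tau a(1-u_\tau^2)\Big\}\qquad\text{and}\qquad|\hat u_\tau-u_\tau|\le\eta .
$$

With the deterministic choice $\tau=a$, the factor in braces is at most two. To remove it, we look for a threshold with $u_\tau\approx1$. Take the grid $\tau_j=(1-\eta)^j\tau_0$, $0\le j\le J$, and set
$$
\hat\jmath=\min\{j:\hat u_{\tau_j}\ge1-2\eta\},\qquad\hat\beta=\hat\beta_{\tau_{\hat\jmath}},\tag{2.4}
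$$
with $\hat\jmath=J$ if the set is empty. This requires at most $J+1$ convex programs. Calibration by a clipped second moment goes back to Huber (1964), and was developed for diverging thresholds by Chen and Zhou (2020) and Wang et al. (2021).

**Theorem 3.** *Assume (T1)–(T3), $\tau_0\ge a$, $\tau_J\le\eta a$, and (T4) with $\tau=\tau_J$. With probability at least $1-9(J+1)e^{-cn\omega}$, the estimator (2.4) satisfies*
$$
\|\hat\beta-\beta^*\|_2\le(1+32\eta)\,\frac{\sigma\omega^{-1/k}\lambda\sqrt s}{\kappa_l}.
$$

## 3 Minimax optimality

Let $\mathcal P$ be the class of laws of $(x,y)$ that satisfy (2.1) and (C1)–(C3). Let $\mathcal P_0$ be the subclass with $\mathrm E(\epsilon\mid x)=0$.

A lower bound with the right constant must rule out even partial recovery of the signal. We use a block prior, as in Su and Candès (2016). Take $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ coordinates. Draw one index $j_l$ uniformly from each block, independently, and put $v=s^{-1/2}\sum_{l=1}^se_{j_l}$.

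**Lemma 4.** *Given $v$, let $g_1,\dots,g_n\in\mathbb R^p$ be independent. Suppose that $g_i^Tv$ has a law $Q_i$ that does not depend on $v$, and that the projection of $g_i$ on $v^\perp$ is standard normal and independent of $g_i^Tv$. Let $\eta\in(0,1)$ and let $\mu_i$ be numbers with $\sum_i\mu_i^2\le2(1-\eta)s\log M$. If $M\ge M_0(\eta)$, every function $\hat v$ of $g_1,\dots,g_n$ satisfies*
$$
P(\|\hat v-v\|_2\le1-\eta)\le\frac{\log2+\sum_i\mathrm{KL}\{Q_i\,\|\,N(\mu_i,1)\}}{c_\eta\,s\log M},
$$
*where $c_\eta>0$ depends only on $\eta$.*

Theorem 3 and Lemma 4 yield the main result.

**Theorem 4.** *Fix $k\in(1,2]$, $q\in[0,1]$, $\sigma>0$ and $0<\kappa_l\le\min(\kappa_u,\kappa_0^2)$. Let the integers $s$ and $p$ depend on $n$, put $m=s\log(p/s)$, and suppose that*
$$
p/s\to\infty,\qquad m/n\to0,\qquad m/\log n\to\infty .
$$
*Define*
$$
r_n=\frac{\kappa_0\sigma}{\kappa_l}\Big(\frac{2m}{n}\Big)^{1-1/k}\Big(2\log\frac nm\Big)^{1/k-1/2},
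$$
*and let the radius in (2.1) be $R_q=s^{1-q/2}r_n^q$. Then the following hold for every $\delta\in(0,1)$.*

*(a) With $\eta$ small enough and the tuning (3.1) below, the RA-Lasso (2.4) satisfies*
$$
\sup_{P\in\mathcal P}P\{\|\hat\beta-\beta^*\|_2>(1+\delta)r_n\}\to0 .
$$

*(b) With the infimum taken over all estimators,*
$$
\inf_{\tilde\beta}\sup_{P\in\mathcal P}P\{\|\tilde\beta-\beta^*\|_2>(1-\delta)r_n\}\to1 .
$$

*(c) If $k=2$, then (b) also holds with $\mathcal P_0$ in place of $\mathcal P$.*

For $q=0$ the radius is $R_0=s$. For $q>0$ the formula for $R_q$ defines the effective sparsity, and intermediate radii are covered by monotonicity when $s\to\infty$. The tuning is
$$
\omega=\frac{m}{n\log(n/m)},\quad\lambda=(1+3\eta)\kappa_0\sqrt{\frac{2\omega\log(p/s)}n},\quad\tau_0=a,\quad J=\Big\lceil\frac{\log(1/\eta)}{\eta}\Big\rceil.\tag{3.1}
$$
If $m/(\log n\log\log n)\to\infty$, part (a) also holds with $\tau_0=1/\omega$ and $\tau_J\asymp\omega^{-1/2}/\log(1/\omega)$. This second grid uses neither $\sigma$ nor $k$, so adaptation to them costs nothing to first order.

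The next theorem is non-asymptotic and has no lower restriction on $m$. It shows that the exponent $n\omega$ in Theorems 2 and 3 has the right order. Let $r^*(t)$ be the infimum of those $r$ for which some estimator has $\sup_{P\in\mathcal P}P(\|\tilde\beta-\beta^*\|_2>r)\le e^{-t}$.

**Theorem 5.** *Let $q=0$, $R_0=s\in\{1,\dots,p\}$, $\bar m=s\log(ep/s)$, $t\ge2$ and $\bar m+t\le c_0n$. Then*
$$
r^*(t)\asymp\sigma\,\omega_t^{1-1/k}\sqrt{\log(1/\omega_t)},\qquad\omega_t=\frac{\bar m}{n\log(n/\bar m)}+\frac tn,
$$
*and the estimator (2.2) attains this order. Here $c_0>0$ and the implied constants depend only on $k$, $\kappa_0$ and $\kappa_l$.*

These theorems relate to the earlier literature as follows.

1. **Two moments.** For $k=2$,
$$
r_n=\sqrt{R_q}\,\Big\{\frac{2\kappa_0^2\sigma^2\log(p/s)}{\kappa_l^2\,n}\Big\}^{1/2-q/4}.
$$
This is the exact form of (1.1). It needs neither independence nor sparsity of the population Huber minimizer. The scaling condition $R_q\{(\log p)/n\}^{1-q}\lesssim1$ of Fan, Li and Wang is replaced by $r_n\to0$. When $\kappa_0=\kappa_l=1$ we recover the Gaussian constant, so heavy tails, heteroscedasticity and misspecification together cost nothing to first order. The least favorable errors in (c) are conditionally Gaussian. Hence a sufficiently large bound on a higher moment would not change the answer.

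2. **Infinite variance.** For $k<2$, $q=0$ and $s\gg\log n$, the value $r_n$ is smaller than the sparse bound of Sun, Zhou and Fan (2020) by a factor of order at least $(s/\log n)^{1/k-1/2}$. By (b), the factor $\{\log(n/m)\}^{1/k-1/2}$ cannot be removed. The proof shows this even for a standard Gaussian design.

3. **Conditioning.** With homoscedastic Gaussian errors and a fixed design, the minimax error scales as $\kappa_l^{-1/2}$ and the Lasso can be suboptimal (Pathak and Ma, 2024). Over $\mathcal P$, and over $\mathcal P_0$ when $k=2$, the Lasso-type factor $\kappa_0/\kappa_l$ is exactly right.

4. **Confidence.** For $k=2$, Theorem 5 gives $r^*(t)\asymp\sigma\sqrt{\{\bar m+t\log(n/t)\}/n}$. The failure probability $p^{-c}$ that accompanies (1.1) is therefore retained when $s\gtrsim\log n$. The sub-Gaussian deviation term $\sqrt{t/n}$, available under bounded conditional variance, is unattainable over $\mathcal P$.

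Two limitations remain. The tuning uses $\kappa_0$ and $s$. Also, for $k<2$ the upper bound applies to $\mathcal P_0$, but we prove its sharpness only over $\mathcal P$.

## 4 Proofs

Condition (C3) gives $P(|x^Tv|>z)\le2e^{-z^2/(2\kappa_0^2)}$ and $\mathrm E(x^Tv)^4\le16\kappa_0^4$ for unit vectors $v$. We use symmetrization, contraction, and the Bernstein and bounded-differences inequalities in their standard forms (Boucheron, Lugosi and Massart, 2013). We also use the following two facts.

- *Entropy inequality.* For probability measures $P$ and $Q$, $\ \mathrm E_Qf\le\mathrm{KL}(Q\|P)+\log\mathrm E_Pe^f$.
- *Bousquet (2002).* Let $Z_i$ be i.i.d. and $G=\max_f\sum_{i\le n}f(Z_i)$, over finitely many $f$ with $\mathrm Ef=0$, $|f|\le b$ and $\mathrm Ef^2\le\varsigma^2$. With probability at least $1-e^{-t}$, $\ G\le\mathrm EG+\sqrt{2t(n\varsigma^2+2b\,\mathrm EG)}+bt/3$.

**Proof of Theorem 1.** Let $h=\psi_\tau(\epsilon)/\tau$. Then $|h|\le1$ and $\mathrm Eh^2=\omega u_\tau^2\le\omega$. We have the identity $\epsilon h=\tau h^2+(|\epsilon|-\tau)_+$. Since $k'\ge2$, Hölder's inequality gives $\mathrm E(\epsilon h)\le\sigma(\mathrm Eh^2)^{1/k'}\le a\omega$. Therefore
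$$
0\le\mathrm E(|\epsilon|-\tau)_+\le\omega(a-\tau u_\tau^2).\tag{4.1}
$$
Let $v$ be a unit vector and $z=\kappa_0\sqrt{2\log(1/\omega)}$. Because $\mathrm E(x\epsilon)=0$,
$$
|\mathrm E\{\psi_\tau(\epsilon)x^Tv\}|\le\mathrm E\{(|\epsilon|-\tau)_+|x^Tv|\}\le z\,\mathrm E(|\epsilon|-\tau)_++\sigma\{\mathrm E(|x^Tv|-z)_+^{k'}\}^{1/k'}.
$$
For $t\ge0$ we have $P(|x^Tv|>z+t)\le2\omega e^{-zt/\kappa_0^2}$. So the last term is at most
$$
\sigma\{2\omega\Gamma(k'+1)\}^{1/k'}\frac{\kappa_0^2}z\le\frac{2k'a\omega\kappa_0^2}z=\frac{k'a\omega z}{\log(1/\omega)}.
$$
Together with (4.1), this proves the theorem. ∎

**Proof of Lemma 1.** Rescale so that $\kappa_0=1$. Put
$$
N=n\omega,\qquad H=\log|\mathcal T|+N\log(1/\omega),\qquad G=n\max_{v\in\mathcal T}\xi^Tv .
$$
We may assume $N\ge\zeta^{-3}$, since otherwise the probability bound is vacuous. We first bound $\mathrm EG$ and then prove concentration.

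*(a) Reduction to one observation.* Let $Z_i=(x_i,h_i)$, and let $V\in\mathcal T$ be a maximizer, with law $\nu$. Then
$$
\mathrm EG=\sum_{i=1}^n\mathrm E\{h_ix_i^T(V-\mathrm EV)\}.
$$
Let $\nu_i$ be the conditional law of $V$ given $Z_i$. Define two functions of $Z_i$ by
$$
I_i=\mathrm{KL}(\nu_i\|\nu),\qquad A_i=\|\mathrm E(V\mid Z_i)-\mathrm EV\|_2^2 .
$$
The $Z_i$ are independent. Hence the mutual informations $\mathrm EI_i=I(V;Z_i)$ sum to at most $I(V;Z_1,\dots,Z_n)$. Likewise, the vectors $\mathrm E(V\mid Z_i)-\mathrm EV$ are projections of $V$ on mutually orthogonal subspaces of $L_2$. It follows that
$$
\sum_i\mathrm EI_i\le\log|\mathcal T|,\qquad\sum_i\mathrm EA_i\le1.\tag{4.2}
$$

*(b) Replication.* Fix $i$ and put $d=\lceil\zeta N\rceil\le2\zeta N$. For $l\ge0$, let
$$
F_l=\{2^{-l-1}<|h_i|\le2^{-l}\},\qquad p_l=P(F_l),\qquad d_l=4^ld .
$$
Levels with $p_l=0$ are omitted. On $F_l$, draw $V_1,\dots,V_{d_l}$ independently from $\nu_i$, given $Z_i$. Set $U=\sum_j(V_j-\mathrm EV)$ and $W=x_i^TU/\|U\|_2$, with $W=0$ if $U=0$. On $F_l$,
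$$
\mathrm E(U\mid Z_i)=d_l\{\mathrm E(V\mid Z_i)-\mathrm EV\},\qquad\mathrm E(\|U\|_2^2\mid Z_i)\le d_l+d_l^2A_i,\qquad h_i^2d_l\le d .
$$
The Cauchy–Schwarz inequality therefore gives
$$
\begin{aligned}
\mathrm E\{h_ix_i^T(V-\mathrm EV)\}&=\sum_l\mathrm E\Big\{1_{F_l}\frac{h_i\|U\|_2}{\sqrt{d_l}}\cdot\frac W{\sqrt{d_l}}\Big\}\\
&\le(\omega+d\,\mathrm EA_i)^{1/2}\Big\{\sum_l\frac{p_l}{d_l}\mathrm E(W^2\mid F_l)\Big\}^{1/2}.
\end{aligned}\tag{4.3}
$$

Compare the law of $(Z_i,V_1,\dots,V_{d_l})$ given $F_l$ with the product of the unconditional law of $Z_i$ and $\nu^{\otimes d_l}$. The divergence of the first from the second is
$$
K_l=\log(1/p_l)+d_l\,\mathrm E(I_i\mid F_l).
$$
Under the product law, $U$ is independent of $x_i$. So (C3) gives $\mathrm Ee^{\theta W^2/2}\le(1-\theta)^{-1/2}$ under that law, for $0<\theta<1$. By the entropy inequality and $-\log(1-\theta)\le\theta/(1-\theta)$,
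$$
\mathrm E(W^2\mid F_l)\le\inf_{0<\theta<1}\Big(\frac{2K_l}\theta+\frac1{1-\theta}\Big)=(\sqrt{2K_l}+1)^2 .
$$
By Minkowski's inequality, the last factor in (4.3) is at most $\sqrt{2\mathrm EI_i}+\sqrt{\Lambda/d}$, where
$$
\Lambda=\sum_l4^{-l}p_l\{1+\sqrt{2\log(1/p_l)}\}^2\le4\sum_l4^{-l}p_l\log(e/p_l).
$$
Now $\sum_l4^{-l}p_l\le4\omega$ and $p_l\log(e/p_l)\le p_l\log(1/\omega)+\omega$. Hence $\Lambda\le32\,\omega\log(1/\omega)$. We sum (4.3) over $i$ and use Cauchy–Schwarz and (4.2):
$$
\begin{aligned}
\mathrm EG&\le\sqrt{N+d}\,\Big\{\sqrt{2\log|\mathcal T|}+\sqrt{n\Lambda/d}\Big\}\\
&\le(1+\zeta)\Big\{\sqrt{2N\log|\mathcal T|}+\sqrt{32H/\zeta}\Big\}\le\sqrt{2N\log|\mathcal T|}+C\zeta\sqrt{NH}.
\end{aligned}\tag{4.4}
$$
The last step uses $N\ge\zeta^{-3}$.

*(c) Concentration.* Let $B=\zeta^{-1}\sqrt{H/N}$, so that $B^2\ge2\log(1/\omega)$. Define
$$
G'=\max_{v\in\mathcal T}\sum_i\big[h_i\psi_B(x_i^Tv)-\mathrm E\{h\psi_B(x^Tv)\}\big],\qquad R=\max_{v\in\mathcal T}\sum_i(|x_i^Tv|-B)_+ .
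$$
Then $|G-G'|\le R+\mathrm ER$. By (C3),
$$
\mathrm E\exp\{B(|x^Tv|-B)_+\}\le1+2e^{-B^2/2}\le1+2\omega,
$$
so $\mathrm Ee^{BR}\le|\mathcal T|e^{2N}\le e^{2H}$. Thus $\mathrm ER\le2\zeta\sqrt{NH}$, and $R\le3\zeta\sqrt{NH}$ with probability at least $1-e^{-N}$. In particular, $\mathrm EG'$ satisfies the final bound in (4.4) with a larger $C$.

Apply Bousquet's inequality to $G'$ with $b=2B$, $\varsigma^2=\omega B^2$ and $t=\zeta^4N$. Here $tNB^2=\zeta^2NH$ and $tB=\zeta^3\sqrt{NH}$, so the deviation is at most $C\zeta\sqrt{NH}$. Consequently, with probability at least $1-2e^{-\zeta^4N}$,
$$
G\le\sqrt{2N\log|\mathcal T|}+C\zeta\sqrt{NH}.
$$
It remains to use $\sqrt{NH}\le\sqrt{N\log|\mathcal T|}+N\sqrt{\log(1/\omega)}$ and divide by $n$. ∎

**Proof of Lemma 2.** Let $\theta=\eta^2/4$, and take $\zeta$ in Lemma 1 to be a small multiple of $\eta^2$. Suppose that $b\ge\theta s$ and $\log|\mathcal T|\le b\log(C_1p/s)$. By (T1) and (T2), with probability at least $1-2e^{-cn\omega}$,
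$$
\max_{v\in\mathcal T}\xi^Tv\le(1+C\zeta)(1-2\eta)\lambda\sqrt b+C\zeta\lambda\sqrt s\le(1-\eta)\lambda\sqrt b .\tag{4.5}
$$
Put $j=\lceil\theta s\rceil$, and note that $C_1=5^{4/\theta}\ge5e/\theta$. We apply (4.5) to three sets.

First take the $j$-sparse vectors with nonzero entries $\pm j^{-1/2}$, and $b=j$. There are at most $(2ep/j)^j$ of them. It follows that the $j$th largest absolute entry of $\xi$ is at most $(1-\eta)\lambda$.

Second, if $j>1$, take the union of $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $j-1$. Its log-cardinality is at most $\theta s\log\{5ep/(\theta s)\}$, so $b=\theta s$ is admissible. Hence the $j-1$ largest absolute entries of $\xi$ have Euclidean norm at most $2\lambda\sqrt{\theta s}=\eta\lambda\sqrt s$. The first two bounds give the required estimate of $\xi^Tw$.

Third, take a $1/2$-net of the unit sphere of $\mathcal L$. Its log-cardinality is at most $4s\log5=\theta s\log C_1$. With $b=\theta s$ we obtain $\xi^Tl\le\eta\lambda\sqrt s\|l\|_2$ on $\mathcal L$. ∎

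**Proof of Lemma 3.** We use the truncation device of Negahban et al. (2012) and Fan, Li and Wang (2014). Conditions (T1), (T2) and (T4) imply
$$
s/n\le c_1^2,\qquad\omega\le c_1^2.\tag{4.6}
$$
Let $T^2=256\kappa_0^4/(\eta\kappa_l)$ and $\varphi(z)=[\min\{|z|,(T-|z|)_+\}]^2$. This function is $T$-Lipschitz, equals $z^2$ for $|z|\le T/2$, and is at most $\min(z^2,T^2/4)$.

Let $\mathcal K$ be the set of unit vectors $v=\Delta/r$ with $\Delta$ as in (2.3). For small $c_1$ we have $Tr\le\tau/2$. Every summand of $D$ is nonnegative, so
$$
\frac{D(rv)}{r^2}\ge F(v):=\frac1n\sum_i\varphi(x_i^Tv)\,1(|\epsilon_i|\le\tau/2).
$$
Since $u_\tau\le1$, we have $P(|\epsilon|>\tau/2)\le4\omega$. Thus, for small $c_1$,
$$
\mathrm EF(v)\ge\kappa_l-4\mathrm E(x^Tv)^4/T^2-T^2\omega\ge(1-\eta/2)\kappa_l .
$$

Let $g=n^{-1}\sum_i\varepsilon_ix_i$, where the $\varepsilon_i$ are independent random signs. This vector satisfies (C3) with constant $\kappa_0/\sqrt n$. Put $z=\lambda/\sqrt\omega$. By (T1), $z\ge\kappa_0\sqrt{2\log(p/s)/n}$, and integrating the tail gives $\sum_j\mathrm E(|g_j|-z)_+^2\le4\kappa_0^2s/n$. The projection $g_{\mathcal L}$ of $g$ on $\mathcal L$ also satisfies $\mathrm E\|g_{\mathcal L}\|_2^2\le4\kappa_0^2s/n$. For $v\in\mathcal K$,
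$$
|g^Tv|\le2\|g_{\mathcal L}\|_2+2\Big\{\sum_j(|g_j|-z)_+^2\Big\}^{1/2}+\frac{z\kappa_lr}{\eta\lambda\tau}.
$$
By (4.6) and the bound on $r$, $\mathrm E\sup_{\mathcal K}|g^Tv|\le12c_1\kappa_0/\eta$. Symmetrization and contraction give
$$
\mathrm E\sup_{\mathcal K}|F-\mathrm EF|\le48Tc_1\kappa_0/\eta\le\eta\kappa_l/4
$$
for small $c_1$. The summands of $F$ lie in $[0,T^2/4]$. By the bounded-differences inequality, the supremum is at most $\eta\kappa_l/2$ with probability at least $1-e^{-cn}$. ∎

**Proof of Theorem 2.** Put
$$
\rho_\tau=\rho\{1+(\tau/a)(1-u_\tau^2)\},\qquad r=(1+8\eta)\rho_\tau,\qquad\mu=\mathrm E\{\psi_\tau(\epsilon)x\}.
$$
By (T4), $r\le2(a+\tau)\lambda\sqrt s/\kappa_l\le4c_1\kappa_0\sqrt\omega\,\tau/\kappa_l$. By (4.6), $k'/\log(1/\omega)\le\eta$ when $c_1$ is small. Theorem 1 and (T2) then give
$$
\lambda\tau\sqrt s\le\kappa_l\rho_\tau,\qquad\|\mu\|_2+\lambda\tau\sqrt s\le(1+\eta)\kappa_l\rho_\tau.\tag{4.7}
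$$

*(a) The penalty.* Let $b=r/\sqrt s$. Since $r\ge\rho$, (T3) gives $R_q\le sb^q$. Let $S=\{j:|\beta_j^*|>b/e\}$. Then $|S|\le es$ and $\|\beta_{S^c}^*\|_2^2\le R_qb^{2-q}\le r^2$. Let $\mathcal L$ be spanned by $\beta_{S^c}^*$ and the coordinate vectors indexed by $S$. Its dimension is at most $4s$.

For $\|\Delta\|_2\le r$, write $\Delta=l+w$ with
$$
l=\Delta_S-\beta_{S^c}^*\in\mathcal L,\qquad w=(\beta^*+\Delta)_{S^c}.
$$
Both vectors have Euclidean norm at most $2r$. We use two elementary inequalities:
$$
z\le\frac{z^q+(1-q)z^2}{2-q}\quad(z\ge0),\qquad z\le\frac{z^q}{2-q}\quad(0\le z\le1/e).
$$
The first is the weighted arithmetic–geometric mean inequality. The second follows from $e^{1-q}\ge2-q$. Applying them after division by $b$, we get
$$
\begin{aligned}
\|\beta^*\|_1-\|\beta^*+\Delta\|_1+\|w\|_1&\le\sum_{j\in S}\min(|\beta_j^*|,|\Delta_j|)+\sum_{j\notin S}|\beta_j^*|\\
&\le\frac{b^{1-q}R_q+(1-q)r^2/b}{2-q}\le r\sqrt s .
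\end{aligned}\tag{4.8}
$$

*(b) The error.* Work on the events of Lemmas 2 and 3, with $h=\psi_\tau(\epsilon)/\tau$. The score at $\beta^*$ is $n^{-1}\sum_i\psi_\tau(\epsilon_i)x_i=\mu+\tau\xi$. Let $\hat\Delta=\hat\beta_\tau-\beta^*$. Following Fan et al. (2018), we localize by setting $\Delta=\hat\Delta\min(1,r/\|\hat\Delta\|_2)$.

The objective in (2.2), evaluated at $\beta^*+t\Delta$, is convex and nonincreasing for $t\in[0,1]$. Its left derivative at $t=1$ is therefore nonpositive. The left derivative of $\|\beta^*+t\Delta\|_1$ at $t=1$ is at least $\|\beta^*+\Delta\|_1-\|\beta^*\|_1$. Hence
$$
D(\Delta)\le(\mu+\tau\xi)^T\Delta+\lambda\tau(\|\beta^*\|_1-\|\beta^*+\Delta\|_1).
$$
Lemma 2, (4.8) and (4.7) now give
$$
\begin{aligned}
D(\Delta)+\eta\lambda\tau\|w\|_1&\le r\{\|\mu\|_2+(1+4\eta)\lambda\tau\sqrt s\}\\
&\le(1+5\eta)\kappa_l\rho_\tau r<(1-\eta)\kappa_lr^2 .
\end{aligned}\tag{4.9}
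$$
Suppose that $\|\Delta\|_2=r$. Since $D\ge0$, (4.9) shows that $\Delta$ satisfies (2.3). Then Lemma 3 contradicts (4.9). So $\Delta=\hat\Delta$ and $\|\hat\Delta\|_2<r$.

*(c) The residuals.* The function $\psi_\tau$ is nondecreasing and 1-Lipschitz. By (4.9),
$$
\frac1n\sum_i\{\psi_\tau(\epsilon_i)-\psi_\tau(\epsilon_i-x_i^T\hat\Delta)\}^2\le D(\hat\Delta)\le\kappa_lr^2 .
$$
Let $\tilde u=\{\sum_ih_i^2/(n\omega)\}^{1/2}$. The triangle inequality gives $|\hat u_\tau-\tilde u|\le4c_1\kappa_0/\sqrt{\kappa_l}\le\eta/2$. By Bernstein's inequality, $|\tilde u^2-u_\tau^2|\le\eta^2/4$ with probability at least $1-2e^{-cn\omega}$, and then $|\tilde u-u_\tau|\le\eta/2$. A union bound over the three events finishes the proof. ∎

**Proof of Theorem 3.** As a function of $\tau$, $u_\tau$ is nonincreasing and $\tau u_\tau$ is nondecreasing. Also $u_{\tau_0}\le1$. Let $j^*$ be the largest $j\le J$ with $u_{\tau_j}\le1$. With the stated probability, the conclusions of Theorem 2 hold for all $j\le j^*$.

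If $j^*<J$, then $u_{\tau_{j^*}}\ge(1-\eta)u_{\tau_{j^*+1}}>1-\eta$, so $\hat u_{\tau_{j^*}}\ge1-2\eta$. Hence $\hat\jmath\le j^*$ in all cases.

Write $\tau=\tau_{\hat\jmath}$. If $\hat\jmath=J$, then $\tau/a\le\eta$. Otherwise $u_\tau\ge1-3\eta$, so $1-u_\tau^2\le6\eta$, and Theorem 1 gives $\tau/a\le(1-3\eta)^{-2}$. In both cases $(\tau/a)(1-u_\tau^2)\le13\eta$. Finally, $(1+8\eta)(1+13\eta)\le1+32\eta$. ∎

**Proof of Lemma 4.** Let $F=\{\|\hat v-v\|_2\le1-\eta\}$ and $\hat S=\{j:\hat v_j>\eta/(2\sqrt s)\}$. On $F$ we have $\|\hat v\|_2\le2$, so $|\hat S|\le16s/\eta^2$. If $\hat S$ contains a fraction $f$ of the indices $j_l$, then $(1-f)(1-\eta/2)^2\le(1-\eta)^2$ on $F$. This forces $f\ge\eta/2$. Thus, with $b=\lceil\eta s/2\rceil$, the event $F$ is covered by the at most $2^s$ events
$$
F_B=\{|\hat S|\le16s/\eta^2,\ j_l\in\hat S\text{ for all }l\in B\},\qquad B\subset\{1,\dots,s\},\ |B|=b .
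$$

Let $\tilde P$ be the joint law in which $v$ has the same prior and the $g_i$ are independent $N(\mu_iv,I_p)$ given $v$. Let $P_B$ be obtained from $\tilde P$ by setting the means to zero in the blocks indexed by $B$. Under $P_B$, the set $\hat S$ is independent of $(j_l)_{l\in B}$. The arithmetic–geometric mean inequality then gives
$$
P_B(F_B)\le\Big(\frac{16s}{\eta^2bM}\Big)^b\le\Big(\frac{32}{\eta^3M}\Big)^b .
$$
Given $v$, the two laws differ by a Gaussian shift of squared length $\theta^2=(b/s)\sum_i\mu_i^2\le2(1-\eta)b\log M$. So $d\tilde P/dP_B$ has norm $e^{\eta\theta^2/2}$ in $L_{1+\eta}(P_B)$. By Hölder's inequality,
$$
\tilde P(F_B)\le e^{\eta\theta^2/2}P_B(F_B)^{\eta/(1+\eta)}\le\exp\Big\{-\frac{\eta^3}{1+\eta}\,b\log M+b\log\frac{32}{\eta^3}\Big\}.
$$
For $M\ge M_0(\eta)$, a union bound yields $\tilde P(F)\le e^{-K}$ with $K=c_\eta s\log M$. The entropy inequality applied to $K1_F$ gives $K\,P(F)\le\mathrm{KL}(P\|\tilde P)+\log2$. Finally, $\mathrm{KL}(P\|\tilde P)=\sum_i\mathrm{KL}\{Q_i\|N(\mu_i,1)\}$. ∎

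**Proof of Theorem 4.** Let $\omega$ be as in (3.1) and $L=\log(n/m)$. Then $n\omega\to\infty$, $\log(1/\omega)\sim L$, and
$$
r_n=\frac{\kappa_0\sigma}{\kappa_l}\,\omega^{1-1/k}\sqrt{2L}\to0 .
$$

*Part (a).* We have $\lambda\sqrt s=(1+3\eta)\kappa_0\omega\sqrt{2L}$, so $\rho=(1+3\eta)r_n$. This gives (T3), and (T2) for large $n$. Condition (T1) holds for large $n$ because $(1-2\eta)(1+3\eta)>1$ and $p/s\to\infty$. The ratio $\tau_J/a$ is a constant not exceeding $\eta$, and $\lambda\sqrt{s/\omega}\asymp\sqrt{m/n}\to0$, so (T4) holds as well. By Theorem 3, the error is at most $(1+32\eta)(1+3\eta)r_n$ with probability tending to one, uniformly over $\mathcal P$. Now take $\eta$ small.

For the second grid, $\tau_0\ge a$ and $\tau_J\le\eta a$ eventually, since $1<k\le2$. Condition (T4) holds because $\sqrt{m/n}\,a/\tau_J\asymp\omega^{1-1/k}L^{3/2}\to0$. Also $J=O(\log n)$, so $(J+1)e^{-cn\omega}\to0$ under the additional growth condition.

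*Part (b).* Let $\pi_0=\kappa_l/\kappa_0^2\in(0,1]$. Take $x=\kappa_0\chi g$, where $g\sim N(0,I_p)$ and $\chi\sim\text{Bernoulli}(\pi_0)$ are independent. Then $\mathrm E(xx^T)=\kappa_lI_p$, and (C2) and (C3) hold. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. For a unit vector $v$ and a small $\omega_1>0$, define
$$
y=A\chi\,1(g^Tv>z),\qquad\pi_0\bar\Phi(z)=\omega_1,\qquad A=(1-\eta)\sigma\omega_1^{-1/k}.\tag{4.10}
$$
The relation $\mathrm E(x\epsilon)=0$ holds with $\beta^*=(\kappa_0/\kappa_l)A\pi_0\phi(z)v$. As $\omega_1\to0$, we have $\phi(z)\sim z\bar\Phi(z)$ and $z^2\sim2\log(1/\omega_1)$. Hence
$$
\|\beta^*\|_2\sim(1-\eta)\frac{\kappa_0\sigma}{\kappa_l}\,\omega_1^{1-1/k}\sqrt{2\log(1/\omega_1)}.\tag{4.11}
$$
Moreover $(\mathrm E|\epsilon|^k)^{1/k}\le(1-\eta)\sigma+\sqrt{\kappa_l}\|\beta^*\|_2$, so (C1) holds for small $\omega_1$.

Take $\omega_1=(1-2\eta)\omega$ and draw $v$ from the block prior. For large $n$, (4.11) gives $(1-3\eta)r_n\le\|\beta^*\|_2\le r_n$. Thus $\sum_j|\beta_j^*|^q=s^{1-q/2}\|\beta^*\|_2^q\le R_q$, and the law belongs to $\mathcal P$.

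Reveal all $(\chi_i,g_i,y_i)$ to the estimator, and condition on the labels $(\chi_i,y_i)_{i\le n}$. The labels are independent of $v$, and given them we are in the setting of Lemma 4. Choose $\mu_i=z\,1(y_i\ne0)$. There are three cases.

- If $\chi_i=0$, then $Q_i=N(0,1)$ and the divergence is zero.
- If $\chi_i=1$ and $y_i=0$, then $Q_i$ is $N(0,1)$ conditioned on $(-\infty,z]$. The divergence is $-\log\{1-\bar\Phi(z)\}=O(\omega)$.
- If $y_i\ne0$, then $Q_i$ is $N(0,1)$ conditioned on $(z,\infty)$. Its log-density ratio to $N(z,1)$ at $t>z$ is $-\log\bar\Phi(z)-zt+z^2/2$. This is at most $-\log\bar\Phi(z)-z^2/2=O(\log z)$.

The number of nonzero responses is $\{1+o_P(1)\}n\omega_1$. Therefore
$$
\sum_i\mu_i^2=\{2+o_P(1)\}(1-2\eta)m,\qquad\sum_i\mathrm{KL}\{Q_i\|N(\mu_i,1)\}=O_P(n\omega\log z)=o_P(m).
$$
The norm $\|\beta^*\|_2$ does not depend on $v$, and $s\log M\sim m$. Apply Lemma 4 to $\hat v=\tilde\beta/\|\beta^*\|_2$. With probability tending to one under the prior, uniformly over estimators,
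$$
\|\tilde\beta-\beta^*\|_2>(1-\eta)(1-3\eta)r_n .
$$
Taking $\eta\le\delta/4$ proves (b).

*Part (c).* Keep the design and the prior. Let $\beta^*=(1-\eta)r_nv$ and $\epsilon=\sigma\pi_0^{-1/2}\chi Z$, where $Z\sim N(0,1)$ is independent of $(\chi,g)$. This law belongs to $\mathcal P_0$. When $\chi_i=1$, the response is a fixed multiple of
$$
Y_i=\theta g_i^Tv+Z_i,\qquad\theta^2=\frac{2(1-\eta)^2m}{\pi_0n}.
$$
Condition on the labels again. For $\chi_i=0$, take $\mu_i=0$. For $\chi_i=1$, we have $Q_i=N\{\mu_i,(1+\theta^2)^{-1}\}$ with $\mu_i=\theta Y_i/(1+\theta^2)$, and the divergence from $N(\mu_i,1)$ is at most $\theta^4$. Hence
$$
\sum_i\mu_i^2=\{2+o_P(1)\}(1-\eta)^2m,\qquad\sum_i\mathrm{KL}\{Q_i\|N(\mu_i,1)\}=O(m^2/n)=o(m).
$$
By Lemma 4, the error of any estimator exceeds $(1-\eta)^2r_n$ with probability tending to one. ∎

**Proof of Theorem 5.** Put $L=\log(n/\bar m)$ and $f(\omega)=\sigma\omega^{1-1/k}\sqrt{\log(1/\omega)}$. For small arguments, $\omega\asymp\omega'$ implies $f(\omega)\asymp f(\omega')$.

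For the upper bound, apply Theorem 2 with
$$
\eta=1/10,\qquad\omega=K\omega_t,\qquad\tau=a,\qquad\lambda=\kappa_0\omega\sqrt{2\log(1/\omega)/s},
$$
where $K$ is a large constant. Conditions (T2) and (T3) are immediate. If $c_0$ is small enough given $K$, then $\omega\le1/e$, (T4) holds, and $L\ge K$. Since $\omega\log(1/\omega)$ is increasing on $(0,1/e]$,
$$
n\omega\log(1/\omega)\ge\frac{K\bar m}L\log\frac{nL}{K\bar m}\ge K\bar m .
$$
This gives (T1) for large $K$. The error is then at most $4\rho\asymp f(\omega_t)$, except with probability $9e^{-cKt}\le e^{-t}$.

For the lower bound, use the model (4.10) with $\eta=1/2$. By (4.11), $\|\beta^*\|_2\asymp f(\omega_1)$. It suffices to treat the larger of the two terms of $\omega_t$.

First take $\omega_1=t/(4n)$ and $v=e_1$, and compare the models with amplitudes $A$ and $-A$. Their parameters are $\beta^*$ and $-\beta^*$. Their sample laws agree on the event that every response is zero, which has probability $(1-\omega_1)^n\ge e^{-t/2}$. Under one of the two models, any estimator therefore errs by at least $\|\beta^*\|_2$ with probability at least $e^{-t/2}/2>e^{-t}$. This handles the term $t/n$. It also handles the case where $\bar m$ is bounded by an absolute constant, since then $\omega_t\asymp t/n$.

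For larger $\bar m$, the sparse Varshamov–Gilbert bound gives at least $e^{c_2\bar m}$ unit vectors that are $s$-sparse and $c_2$-separated, with $c_2>0$ absolute (see, e.g., Raskutti, Wainwright and Yu, 2011). Draw $v$ uniformly from them and take $\omega_1=c_3\bar m/(nL)$. The design is independent of $v$, and each response takes two values. So the mutual information between $v$ and the sample is at most the total entropy of the responses, which is at most
$$
n\omega_1\log(e/\omega_1)\le c_3\{3+\log(1/c_3)\}\bar m\le c_2\bar m/4
$$
for small $c_3$. By Fano's inequality, any estimator errs by at least $c_2\|\beta^*\|_2/2$ with probability at least $1/2>e^{-t}$. ∎
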